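\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\X}{\bm X}
\newcommand{\J}{\bm{\mathsf J}}
\newcommand{\C}{\bm{\mathsf C}}
\newcommand{\bL}{\bm\Lambda}
\newcommand{\bt}{\bm\theta}

\title{A short proof of the error bound for\\ mean-field inference of Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bacry, Ga\"iffas, Mastromatteo and Muzy bounded the distance between the mean-field and maximum likelihood estimators of a $d$-dimensional Hawkes process by the relative variance of the intensity, up to terms of higher order. We replace their cumulant expansion by the identity $u^2-2u+1=(u-1)^2$ and one application of the Cauchy--Schwarz inequality. The neglected terms then reduce to a single centered third moment. We prove that it is negligible when the dimension is high or the interactions are slow, and show by an example that weak interactions alone do not make it so.
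\end{abstract}

\section{Introduction}

Hawkes processes~\cite{hawkes} describe events that trigger further events, such as earthquakes, market orders, spikes or messages on a network. Their parameters are usually fitted by maximum likelihood~\cite{ogata}, which is costly on large networks. Cheaper methods rely on second-order statistics~\cite{bdm}, on least squares~\cite{pp}, or on other unbiased estimating equations~\cite{dk}.

Motivated by the mean-field limit of~\cite{dfh}, Bacry, Ga\"iffas, Mastromatteo and Muzy~\cite{bgmm} expanded the log-likelihood to second order around the average intensity. The resulting estimator solves a linear system, but it is biased. Their main theoretical result is that, for long samples, its distance to the maximum likelihood estimator (MLE) at node $i$ satisfies
\begin{equation}\label{eq:source}
\|\bm{\delta\theta}^i\|\le \frac{\bar\V(\lambda^i_t)}{(\bar\Lambda^i)^2}\,\|\C^i\|\,\|\bar\bL\|+(\text{higher order}).
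\end{equation}
The only derivation we know is that of~\cite[App.~D]{bgmm}. It applies Taylor's formula to the score, introduces a four-index tensor, splits it into five integrals, and expands these in cumulants with the help of two other appendices. Terms are then discarded according to their expected order in $1/d$.

We show that no expansion is needed. The three statistics that define the estimator are moments of one probability law, and under this law the error is the expectation of an explicit square. The argument takes a few lines and gives the higher-order term exactly. We also prove two points that \cite{bgmm} treats informally, namely the passage to long samples and the smallness of that term.

The ingredients have classical relatives. The mean-field estimator is one Newton step from the Poisson fit, and squared residuals are the usual way to analyze Newton's method for logarithmic barriers~\cite{rv}. The inverse-intensity weights of our finite-sample remark are those of~\cite{sg}, and resemble the weights of empirical likelihood~\cite{owen}. The martingale representation in App.~\ref{app:fluct} is that of~\cite[Prop.~1]{bdm}, and fourth moments are bounded by a standard method (see e.g.~\cite{gz}).

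Sec.~\ref{sec:model} fixes the model and the notation. Sec.~\ref{sec:mf} states and proves the bound, then discusses its range of validity. Sec.~\ref{sec:end} concludes. The appendices contain the moment estimates and the law of large numbers. No result of~\cite{bgmm} is used.

\section{The Hawkes process}\label{sec:model}

\subsection{Definition}
We observe on $[0,T]$ counting processes $N^1,\dots,N^d$, without common jumps, with intensities
\begin{equation}\label{eq:hawkes}
\lambda^i_t=\mu^i+\sum_{j=1}^d\int_{[0,t)}\Phi^{ij}(t-s)\,\dd N^j_s,
\qquad \Phi^{ij}=\sum_{q=1}^p\alpha^{ij}_q\,g_q ,
\end{equation}
where $\mu^i>0$ and $\alpha^{ij}_q\ge0$. The known kernels $g_q$ are probability densities on $\mathbb R_+$. They are linearly independent, as identifiability requires, and belong to $L^4$ (the estimates of~\cite[App.~E]{bgmm} take them bounded). Writing $\|\cdot\|$ for the Euclidean norm and the associated operator norm, we assume the stability condition
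\[
\textbf{(SC):}\qquad \alpha:=\|A\|<1,\qquad A^{ij}=\int_0^\infty\Phi^{ij}(t)\,\dd t .
\]
Under \textbf{(SC)} there is a stationary version $\tilde N$, for which the integral in \eqref{eq:hawkes} runs over the whole past. It is a superposition of independent branching clusters whose roots arrive at Poisson rates $\mu^j$, and it is ergodic~\cite{ho,dvj}. The clusters rooted after time $0$ form the process $N$.

\subsection{Notations}
\begin{itemize}
\item An index $a\in\{1,\dots,dp\}$ stands for a pair $(j,q)$. We set
\[
X^0_t=1,\qquad X^a_t=\int_{[0,t)}g_q(t-s)\,\dd N^j_s,
\qquad \theta^{i0}=\mu^i,\qquad \theta^{ia}=\alpha^{ij}_q ,
\]
so that $\lambda^i_t=\bt^{i\top}\X_t$.
\item The empirical rates are $\bar\Lambda^j=N^j_T/T$. The vector $\bar\bL$ has entry $1$ at $a=0$ and entry $\bar\Lambda^j$ at $a=(j,q)$.
\item Without a time index, $\X$ and $\lambda^i$ denote values at time $0$ in the stationary version. Their means are $\bL$ and $\Lambda^i$, and $\sigma^2=\|\mathrm{Cov}(\X)\|$. The fluctuation ratio and the kurtosis of the intensity are
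\[
r_i^2=\frac{\V(\lambda^i)}{(\Lambda^i)^2},\qquad
\kappa_i=\frac{\E(\lambda^i-\Lambda^i)^4}{\V(\lambda^i)^2}
\quad(\kappa_i=1\text{ if }r_i=0).
\]
\item To compare models, let $\Lambda=\min_j\Lambda^j$ and $s_i^2=\sum_{j,q}(\alpha^{ij}_q)^2$, and write $g_q(t)=\tau^{-1}\gamma_q(t/\tau)$, with $\tau$ the interaction time scale. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the shapes $\gamma_1,\dots,\gamma_p$ and on upper bounds for $1/(1-\alpha)$ and $\max_j\Lambda^j/\Lambda$.
\item The network is \emph{quasi-homogeneous} if $\alpha^{jk}_q\le K\alpha/d$ and $s_j^2\ge\alpha^2/(Kd)$ for all $j,k,q$. In that case the constants may also depend on $K$.
\end{itemize}

\subsection{The likelihood function}
The negative log-likelihood, divided by $T$, is a sum over nodes of the convex functions
\begin{equation}\label{eq:lik}
\ell^i(\bt)=\bm h^\top\bt-\frac1T\int_0^T\log(\bt^\top\X_t)\,\dd N^i_t,
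\qquad \bm h=\frac1T\int_0^T\X_t\,\dd t .
\end{equation}
We let $\bt^i_{MLE}$ be any minimizer over the nonnegative orthant; one exists once all $h^a$ are positive. A minimizer over the whole domain of $\ell^i$ may be used instead. The fitted intensity and its empirical variance are
\[
\hat\lambda^i_t=\bt^{i\top}_{MLE}\X_t,\qquad
\bar\V(\lambda^i_t)=\frac1T\int_0^T(\hat\lambda^i_t-\bar\Lambda^i)^2\,\dd t .
\]

\section{Inference and mean-field approximation}\label{sec:mf}

\subsection{The estimator and its error}
Replacing the logarithm in \eqref{eq:lik} by its quadratic Taylor polynomial at $\bar\Lambda^i$ gives the mean-field estimator of~\cite{bgmm}:
\[
\bt^i_{MF}=\C^i(2\bm k^i-\bm h),\qquad \C^i=(\J^i)^{-1},
\]
where
\[
\bm k^i=\frac1{N^i_T}\int_0^T\X_t\,\dd N^i_t,\qquad
\J^i=\frac{T}{(N^i_T)^2}\int_0^T\X_t\X_t^\top\,\dd N^i_t .
\]
Its error is $\bm{\delta\theta}^i=\bt^i_{MLE}-\bt^i_{MF}$.

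\begin{theorem}
Assume \textbf{\emph{(SC)}}. As $T\to\infty$, the matrix $\J^i$ is invertible with probability tending to one, and
\begin{equation}\label{eq:main}
\|\bm{\delta\theta}^i\|\le(1+\varepsilon_i)\,\frac{\bar\V(\lambda^i_t)}{(\bar\Lambda^i)^2}\,\|\C^i\|\,\|\bar\bL\|+o_{\mathbb P}(1),
\qquad \varepsilon_i=\frac{\sigma\sqrt{\kappa_i}}{\|\bL\|}.
\end{equation}
The relative correction satisfies
\begin{equation}\label{eq:eps}
\varepsilon_i\lesssim\frac{1+(n\Lambda\tau)^{-1/2}}{\sqrt{d\Lambda\tau}},
\end{equation}
with $n=1$ for every network and $n=d$ for quasi-homogeneous networks.
\end{theorem}

Thus $\varepsilon_i\to0$ on any network if $d\to\infty$ or $\tau\to\infty$ with the other scales fixed. On quasi-homogeneous networks it suffices that $d\Lambda\tau\to\infty$, which is the self-averaging condition of~\cite{bgmm}. The proof rests on the following observation.

\begin{lemma}
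Let $\X$ be any random vector with finite fourth moments, and let $\sigma^2=\|\mathrm{Cov}(\X)\|$. Let $u=\bt^\top\X/L$ for a vector $\bt$ and a number $L>0$. Suppose that
\begin{equation}\label{eq:moments}
\bm h=\E\X,\qquad \bm k=\E[u\X],\qquad \J=\E[u\X\X^\top]/L ,
\end{equation}
and that $\J$ has an inverse $\C$. Then $\bm b=\bt-\C(2\bm k-\bm h)$ satisfies
\begin{align}
\bm b&=\C\,\E\big[(u-1)^2\X\big],\label{eq:identity}\\
\|\bm b\|&\le\|\C\|\Big(\|\bm h\|\,\E(u-1)^2+\sigma\sqrt{\E(u-1)^4}\Big).\label{eq:bound}
\end{align}
\end{lemma}

\begin{proof}
Since $\J\bt=\E[u^2\X]$, we have
\[
\J\bm b=\J\bt-2\bm k+\bm h=\E\big[(u^2-2u+1)\X\big],
\]
which is \eqref{eq:identity}. Centering $\X$ gives
\[
\E\big[(u-1)^2\X\big]=\bm h\,\E(u-1)^2+\bm w,\qquad \bm w=\E\big[(u-1)^2(\X-\bm h)\big].
\]
For every unit vector $\bm\xi$, the variable $\bm\xi^\top(\X-\bm h)$ has variance at most $\sigma^2$. By Cauchy--Schwarz, $\bm\xi^\top\bm w\le\sigma\sqrt{\E(u-1)^4}$, and \eqref{eq:bound} follows.
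\end{proof}

\begin{proof}[Proof of the Theorem]
Apply the Lemma to the stationary vector $\X$, with $\bt=\bt^i$ and $L=\Lambda^i$. Then $u=\lambda^i/\Lambda^i$, so that $\E(u-1)^2=r_i^2$ and $\E(u-1)^4=\kappa_ir_i^4$. Hence
\[
\|\bm b\|\le(1+\varepsilon_i)\,r_i^2\,\|\C\|\,\|\bL\| .
\]
By the law of large numbers (App.~\ref{app:lln}), the statistics $\bm h,\bm k^i,\J^i$ converge in probability to the moments \eqref{eq:moments}, the limit $\J$ is invertible, and $\bt^i_{MLE}\to\bt^i$. Therefore $\bm{\delta\theta}^i\to\bm b$. Since also $\bar\bL\to\bL$ and $\bar\V(\lambda^i_t)\to\V(\lambda^i)$, we obtain \eqref{eq:main}.

Finally, App.~\ref{app:fluct} gives $\sigma^2\lesssim\Lambda/\tau$ and $\sqrt{\kappa_i}\lesssim1+(n\Lambda\tau)^{-1/2}$. With $\|\bL\|\ge\Lambda\sqrt d$, this is \eqref{eq:eps}.
\end{proof}

The first term of \eqref{eq:source} comes from $\bm h\,\E(u-1)^2$. Everything of higher order is contained in the centered third moment $\bm w$.

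\medskip\noindent\textbf{Remark (finite samples).}
The Lemma also applies directly to the data, whatever process generated them. Suppose that $\J^i$ is invertible and that $\nabla\ell^i(\bt^i_{MLE})=0$, as in~\cite[App.~D]{bgmm}. This equation reads
\[
\bm h=\int_0^T\X_t\,\frac{\dd N^i_t}{T\hat\lambda^i_t}.
\]
Its coordinate $a=0$ says that the weights $1/(T\hat\lambda^i_t)$ on the events of node $i$ sum to one. Multiplying them by $u=\hat\lambda^i_t/\bar\Lambda^i$ gives $1/N^i_T$. So \eqref{eq:moments} holds exactly under these weights, with $L=\bar\Lambda^i$ and $\E u=1$. As $0\le h^a\le\bar\Lambda^a$, inequality \eqref{eq:main} holds for this sample with no $o_{\mathbb P}(1)$ term. Here the variance, $\sigma$ and $\kappa_i$ are computed with the weights, and $\bar\bL$ replaces $\bL$ in $\varepsilon_i$.

\subsection{Validity conditions}
The Theorem is now proved. This subsection discusses its use, and $\bm b,\J,\C$ denote the limits of $\bm{\delta\theta}^i,\J^i,\C^i$.

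\paragraph{Size of the fluctuation ratio.}
App.~\ref{app:fluct} shows that $r_i^2\asymp s_i^2/(\Lambda\tau)$ on every network. In the quasi-homogeneous case this reads $r_i^2\asymp\alpha^2/(d\Lambda\tau)$. The ratio is therefore small for weak or self-averaging interactions, as found in~\cite{bgmm}.

\paragraph{Weak endogeneity.}
When $\alpha\to0$ with $d$, $\Lambda$ and $\tau$ fixed, $\varepsilon_i$ stays bounded, so the error is still $O(r_i^2)$. One could read~\cite[Sec.~3.3]{bgmm} as claiming more, namely \eqref{eq:source} with a remainder $o(r_i^2)$ in this regime too. The derivation there does not cover this case, and the stronger claim is false.

Take $d=p=1$ and $g(t)=\beta e^{-\beta t}$, and let $\alpha\to0$ with $\mu$ fixed. The events other than roots contribute $O(\alpha)$ to $\E X^1$, and the fourth moment stays bounded by \eqref{eq:fourth}. So the first three moments of $X^1$ tend to those of Poisson shot noise, which has mean $\mu$ and central moments $m_2=\mu\beta/2$ and $m_3=\mu\beta^2/3$. Hence
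\[
\C\to\frac{\mu}{m_2}\begin{pmatrix}\mu^2+m_2&-\mu\\-\mu&1\end{pmatrix},
\qquad
\frac{\E[(u-1)^2\X]}{r_1^2}\to\begin{pmatrix}1\\ \mu+m_3/m_2\end{pmatrix}.
\]
By \eqref{eq:identity}, the second coordinate of $\bm b/r_1^2$ tends to $\mu m_3/m_2^2=4/3$. For $\mu=1/2$ and $\beta=5$, however, $\|\C\|\,\|\bL\|\le\mathrm{tr}(\C)\,\|\bL\|\to\sqrt5/2<4/3$. The factor $1+\varepsilon_i$ in \eqref{eq:main} therefore cannot be dropped in general.

\paragraph{Comparison with the statistical error.}
A second use of Cauchy--Schwarz gives a bound without $\|\bL\|$. By \eqref{eq:identity},
\[
\bm b^\top\J\bm b=\E\big[(u-1)^2\,\bm b^\top\X\big]\le\big(\Lambda^i\,\bm b^\top\J\bm b\big)^{1/2}\,\big(\E[(u-1)^4/u]\big)^{1/2}.
\]
Since $u\ge\mu^i/\Lambda^i$ and $\|\bm b\|^2\le\|\C\|\,\bm b^\top\J\bm b$, we get
\begin{equation}\label{eq:sharp}
\|\bm b\|^2\le\Lambda^i\,\|\C\|\,\kappa_i'\,r_i^4,\qquad \kappa_i'=\kappa_i\Lambda^i/\mu^i .
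\end{equation}
Now $\Lambda^i=1/J^{00}\le\|\C\|$, so $\|\bm b\|\le\sqrt{\kappa_i'}\,r_i^2\,\|\C\|$. Thus \eqref{eq:main} holds with $\varepsilon_i$ replaced by $0$ as soon as $\|\bL\|^2\ge\kappa_i'$. This is the case for all large $d$ when the other scales are fixed and $\mu^i\gtrsim\Lambda$.

In~\cite{bgmm} the statistical error is measured by $(\mathrm{tr}\,\C/T)^{1/2}$. By \eqref{eq:sharp}, the asymptotic bias does not exceed this quantity for $T\le T^\star=1/(\Lambda^i\kappa_i'r_i^4)$. On a quasi-homogeneous network with $d\Lambda\tau\ge1$ and $\mu^i\gtrsim\Lambda$,
\[
T^\star\asymp\Lambda\tau^2d^2/\alpha^4 .
\]
This is $d$ times the threshold obtained there, and it needs no assumption on $\|\C\|$.

\section{Conclusion and prospects}\label{sec:end}
The error of the mean-field estimator is given by the single formula \eqref{eq:identity}. Centering it yields the bound of~\cite{bgmm} together with its remainder. The Lemma uses only that the intensity is linear in the parameters, so the finite-sample bound extends to models with marks or external covariates. Our asymptotic statements let $T\to\infty$ first. Rates that hold jointly in $d$ and $T$ would require concentration estimates for $\J^i$, which we have not pursued.

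\appendix

\section{Fluctuations of the intensity}\label{app:fluct}
Here $N$ is the stationary version and $\dd M^j_t=\dd N^j_t-\lambda^j_t\dd t$. We use two standard facts. Let $Z=\sum_j\int_{t<0}F^j(-t)\,\dd M^j_t$, with deterministic $F^j\in L^1\cap L^2$.
\begin{itemize}
\item The isometry: $\E Z^2=\sum_j\Lambda^j\|F^j\|_2^2$.
\item The Burkholder--Davis--Gundy inequality~\cite{protter}: $\E Z^4\le K_0\,\E Q^2$, where $K_0$ is universal and $Q=\sum_j\int_{t<0}F^j(-t)^2\,\dd N^j_t$.
\end{itemize}

\paragraph{1. Martingale representation.}
For a row vector $G$ of $d$ functions in $L^1\cap L^4(\mathbb R_+)$, put
\[
Z(G)=\sum_j\int_{t<0}G^j(-t)\,(\dd N^j_t-\Lambda^j\dd t),\qquad
|G|_m^2=\sum_j\|G^j\|_m^2 .
\]
Young's inequality gives $\|(G*\Phi)^k\|_m\le\sum_j\|G^j\|_mA^{jk}$, hence $|G*\Phi|_m\le\alpha|G|_m$. So $F=\sum_{l\ge0}G*\Phi^{*l}$ satisfies
\[
F=G+F*\Phi,\qquad |F|_m\le|G|_m/(1-\alpha)\qquad(m=1,2,4).
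\]
Since $\lambda^j_t-\Lambda^j=\sum_k\int_{s<t}\Phi^{jk}(t-s)(\dd N^k_s-\Lambda^k\dd s)$, Fubini's theorem gives
\[
Z(G)=\sum_j\int_{t<0}G^j(-t)\,\dd M^j_t+Z(G*\Phi).
\]
We iterate. As $|G*\Phi^{*l}|_1$ decays geometrically, we obtain in $L^1$ that $Z(G)=\sum_j\int_{t<0}F^j(-t)\,\dd M^j_t$.

\paragraph{2. Variances.}
For any vector $\bm\xi$ we have $\bm\xi^\top(\X-\bL)=Z(G)$ with $G^j=\sum_q\xi^{(j,q)}g_q$. Then $|G|_2^2\lesssim\|\bm\xi\|^2/\tau$, and the isometry gives
\[
\sigma^2\lesssim\Lambda/\tau .
\]
If $\bm\xi^\top\X=0$ almost surely, then $F=0$, so $G=F-F*\Phi=0$, and $\bm\xi=0$ by linear independence. Thus $\X$ lies in no proper linear subspace.

For $\bm\xi=\bt^i$ we have $F\ge G\ge0$ and $|G|_2^2\asymp s_i^2/\tau$. Therefore
\begin{equation}\label{eq:var}
\V(\lambda^i)\asymp\Lambda s_i^2/\tau,\qquad r_i^2\asymp s_i^2/(\Lambda\tau).
\end{equation}
Each $s_j$ is at most the norm of a row of $A$, hence at most $\alpha$. In the quasi-homogeneous case $s_j\lesssim d^{-1/2}$. In both cases $\max_jr_j\lesssim(n\Lambda\tau)^{-1/2}$.

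\paragraph{3. Fourth moments.}
Split $Q$ according to $\dd N^j=\lambda^j\dd t+\dd M^j$. Bound the $L^2$ norm of the first part by Minkowski's inequality and $\E(\lambda^j)^2\le(\Lambda^j)^2(1+r_j)^2$. Bound that of the second by the isometry. This gives
\begin{equation}\label{eq:fourth}
\big(\E Z(G)^4\big)^{1/2}\lesssim\big(1+\max_jr_j\big)\,\E Z(G)^2+\sqrt\Lambda\;|F|_4\,\max_j\|F^j\|_4 .
\end{equation}
In particular $\X$ has finite fourth moments.

Now take $\bm\xi=\bt^i$, so that $|F|_4\lesssim|G|_4\lesssim s_i\tau^{-3/4}$. We claim that
\[
\max_j\|F^j\|_4\lesssim n^{-1/2}s_i\tau^{-3/4}.
\]
For $n=1$ this is immediate. In the quasi-homogeneous case it follows from
\[
\|F^j\|_4\le\|G^j\|_4+|F|_4\Big(\sum_k(A^{kj})^2\Big)^{1/2}\lesssim\Big(\frac{\alpha}{d}+\frac{s_i}{\sqrt d}\Big)\tau^{-3/4}
\]
and $\alpha/\sqrt d\lesssim s_i$. By \eqref{eq:var}, the last term of \eqref{eq:fourth} is then $\lesssim(n\Lambda\tau)^{-1/2}\,\V(\lambda^i)$. Hence
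\[
\sqrt{\kappa_i}\lesssim1+(n\Lambda\tau)^{-1/2}.
\]

\paragraph{4. The homogeneous case near criticality.}
This step is not needed for the Theorem. It recovers the dependence on $1-\alpha$ found in~\cite[App.~A]{bgmm}. Let $\Phi^{jk}=\alpha g/d$ and let all $\mu^j$ be equal. For $\bm\xi=\bt^i$ we have $F^j=d^{-1}\sum_{l\ge1}\alpha^lg^{*l}$, and Plancherel's formula gives
\[
r_i^2=\frac{\alpha^2}{2\pi d\Lambda}\int_{\mathbb R}\frac{|\hat g(\omega)|^2}{|1-\alpha\hat g(\omega)|^2}\,\dd\omega .
\]
Since $\mathrm{Re}(1-\hat g)\ge0$, the denominator is within a factor $2$ of $(1-\alpha)^2+\alpha^2|1-\hat g|^2$. Outside any neighborhood of $0$, the function $|1-\hat g|$ is bounded below. Suppose that $|1-\hat g(\omega)|\asymp|\omega\tau|^\eta$ near $0$, with $\eta>1/2$. Rescaling $\omega\tau$ by $(1-\alpha)^{1/\eta}$ then gives $r_i^2\asymp\alpha^2/\big(d\Lambda\tau(1-\alpha)^{2-1/\eta}\big)$, uniformly in $0<\alpha<1$.

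\section{The limit of long samples}\label{app:lln}

\paragraph{1. Empirical averages.}
Let $f$ be continuous on $\{\bm x\ge0:x^0=1\}$, with $f(\bm x)=O(\|\bm x\|^2)$. We claim that, in probability,
\begin{equation}\label{eq:lln}
\frac1T\int_0^Tf(\X_t)\,\dd t\to\E f(\X),\qquad
\frac1T\int_0^Tf(\X_t)\,\dd N^i_t\to\E[\lambda^if(\X)].
\end{equation}
For the stationary version, marked by tildes, this is the ergodic theorem. Replacing $\tilde N$ by $N$ changes the second average, in $L^1$, by at most the average over $t\in[0,T]$ of
\[
\E\Big[\,|f(\tilde\X_t)-f(\X_t)|\,\tilde\lambda^i_t+|f(\X_t)|\,(\tilde\lambda^i_t-\lambda^i_t)\Big].
\]
The bracket is $O(\|\tilde\X_t\|^3)$, so it is uniformly integrable. It tends to $0$ in probability as $t\to\infty$, because $\tilde\X_t-\X_t$ is distributed as the contribution to $\X$ of the clusters rooted before $-t$. The first average is handled in the same way, which proves \eqref{eq:lln}.

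Taking $f(\bm x)=1$, $\bm x$ and $\bm x\bm x^\top$ gives the limits of $\bar\bL$, $\bm h$, $\bm k^i$ and $\J^i$. The limit $\J$ is positive definite, since $\lambda^i>0$ and $\X$ lies in no proper subspace.

\paragraph{2. The maximum likelihood estimator.}
Consistency is classical~\cite{ogata}. We include a proof that allows $\bt^i$ to lie on the boundary of the orthant. Let $\bm\Delta=\bt^i_{MLE}-\bt^i$. By \eqref{eq:lln},
\[
\bm S:=\nabla\ell^i(\bt^i)=\bm h-\frac1T\int_0^T\frac{\X_t}{\lambda^i_t}\,\dd N^i_t\to0 .
\]
Optimality gives $\bm\Delta^\top\nabla\ell^i(\bt^i_{MLE})\le0$. Therefore
\[
\frac1T\int_0^T\frac{(\bm\Delta^\top\X_t)^2}{\lambda^i_t\,\hat\lambda^i_t}\,\dd N^i_t
=\bm\Delta^\top\big(\nabla\ell^i(\bt^i_{MLE})-\bm S\big)\le\|\bm\Delta\|\,\|\bm S\| .
\]
At each event, $0<\lambda^i_t\hat\lambda^i_t\le\|\bt^i\|\,(\|\bt^i\|+\|\bm\Delta\|)\,\|\X_t\|^2$. By \eqref{eq:lln}, the matrix $T^{-1}\int_0^T\X_t\X_t^\top\|\X_t\|^{-2}\,\dd N^i_t$ has a positive definite limit. So for some constant $c>0$, with probability tending to one,
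\[
c\,\|\bm\Delta\|\le\|\bt^i\|\,(\|\bt^i\|+\|\bm\Delta\|)\,\|\bm S\| .
\]
This forces $\bm\Delta\to0$. Finally, $\bar\V(\lambda^i_t)$ is a quadratic polynomial in $\bt^i_{MLE}$ whose coefficients converge by \eqref{eq:lln}, so it tends to $\V(\lambda^i)$.

\end{document}
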